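\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Wh}{\mathrm{Wh}}
\newcommand{\Map}{\mathrm{Map}}
\newcommand{\refl}{\mathsf{refl}}
\newcommand{\fib}{\mathsf{fib}}
\newcommand{\Lens}{\mathsf{Lens}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loc}{\mathrm{L}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\law}[1]{\textsf{#1}}

\title{The Whitehead Torsion of Type Equivalences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transport carries programs and proofs along an equivalence of types, but the
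equivalence has to come from somewhere. Very often it is assembled from four
laws: regroup fields, exchange fields, drop a trivial field, contract a
singleton. We determine exactly what these laws achieve in first-order type
theory, where types are built from arbitrary type families using $\Sigma$-types,
the unit type and intensional identity types. Every equivalence of this theory
has a torsion in a Whitehead group, and it can be derived from the four laws if
and only if its torsion vanishes. Modulo the laws, the contractible types in a
context form precisely that Whitehead group. It follows that the laws are
complete for records without two-dimensional paths. In general they are
incomplete, and so is every finite set of first-order laws: there are always two
equivalent records, with four fields each, that no first-order derivation
relates. The obstruction disappears in Martin-L\"of type theory with natural
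numbers and function extensionality. There, one more law, the unfolding of a
stream, derives all equivalences, and univalence is equivalent to four
unconditional equations between types together with two computation rules.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of algebra consists in rewriting one expression until it looks like
another. In type theory, the expressions being rewritten are often the types
themselves. The univalent parametricity of Tabareau, Tanter and
Sozeau~\cite{TTS21} turns this activity into a tool. Given a database of basic
equivalences, it infers equivalences between composite types by following their
type formers, and it transports programs and proofs along the result. What such
a tool can do depends on which equivalences can be assembled from the database.

Here is a typical calculation, which identifies the fiber of a first projection:
\begin{verbatim}
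     { z : { x : A & B x } & a = z.1 }
  ~  { x : A & B x * (a = x) }            (* regroup *)
  ~  { x : A & (a = x) * B x }            (* exchange *)
  ~  { w : { x : A & a = x } & B w.1 }    (* regroup *)
  ~  unit * B a                           (* contract a singleton *)
  ~  B a                                  (* exchange, drop unit *)
\end{verbatim}
No inverse function is written down, and no round trip is checked. Each step
applies one of four laws to a part of the type. We call an equivalence
\emph{structural} when it can be obtained in this way.

\paragraph{The Challenge of Inferring Equivalences.}
Call a type \emph{first-order} if it is built from type families by $\Sigma$,
$\one$ and identity types. The families are unknown, so an equivalence between
such types can only shuffle fields and manipulate paths. One may therefore
expect every such equivalence to be structural, perhaps after a few more laws
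have been added to the database.

Consider however the following record, for numerals $p$ and $q$:
\begin{verbatim}
  Record Lens p q (A : Type) := {
    pt   : A;
    loop : pt = pt;
    rel  : loop ^ p = eq_refl;
    top  : rot q rel = rel }.
\end{verbatim}
The pair $(\texttt{pt},\texttt{loop})$ is identified with itself by sliding the
point once around the loop, and \texttt{rot q rel} is the transport of
\texttt{rel} along $q$ such turns. We will see that $\Lens_{7,1}(A)$ and
$\Lens_{7,4}(A)$ are equivalent, uniformly in $A$ and without any axiom, and
that no structural equivalence relates them.

\paragraph{Torsion.}
A first-order context $\Gamma$ describes a finite cell complex $|\Gamma|$, with
a vertex for each point, an edge for each path, and so on. An equivalence
$e:Y\simeq Y'$ in context $\Gamma$ gives a homotopy equivalence between two such
complexes. It therefore has a \emph{Whitehead torsion} $\tau(e)$, an element of
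an abelian group $\Wh|\Gamma.Y|$ that depends only on fundamental groups. Our
main result is that this invariant is exact.

\begin{quote}
\textbf{Theorem A} (Theorems~\ref{thm:main} and~\ref{thm:group}).
\emph{In first-order type theory over any finite signature of type families, an
equivalence is structural if and only if its torsion is zero. The contractible
types in context $\Gamma$, up to structural equivalence, form under $\times$ a
group isomorphic to $\Wh|\Gamma|$.}
\end{quote}

This explains why the method works so well: Whitehead groups vanish for free
groups, so the laws are complete as long as the context and one of the two
records contain no two-dimensional path. It also lets us show that the general
failure cannot be repaired by extending the database.

\begin{quote}
\textbf{Theorem B} (Theorem~\ref{thm:nobasis}).
\emph{For every finite set of first-order laws and all sufficiently large primes
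$p$, the equivalent records $\Lens_{p,1}$ and $\Lens_{p,4}$ are related by no
first-order derivation from these laws.}
\end{quote}

\paragraph{Streams.}
Torsion is an invariant of \emph{finite} complexes, and an infinite type can
absorb it. This gives a positive result for all types, first-order or not.

\begin{quote}
\textbf{Theorem C} (Theorems~\ref{thm:streams} and~\ref{thm:ua}).
\emph{In Martin-L\"of type theory with natural numbers and function
extensionality, every equivalence can be derived from the four laws and the law
$(\Nat\to A)\simeq A\times(\Nat\to A)$. In that theory, univalence is equivalent
to four unconditional equations between types and two computation rules.}
\end{quote}

The second statement removes the only conditional axiom from the decomposition
of univalence by Orton and Pitts~\cite{OP18}.

\paragraph{Overview.}
We first define derivations and put them to work (\S\ref{sec:action}). We then
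associate a space to each context (\S\ref{sec:spaces}) and a torsion to each
equivalence (\S\ref{sec:torsion}). Theorems A, B and C are proved in
\S\ref{sec:complete}, \S\ref{sec:nobasis} and \S\ref{sec:streams}. Related work
is discussed in \S\ref{sec:related}. We rely on classical simple homotopy theory
and on the internal language theorem for $\infty$-categories with finite limits;
the results we import are stated where they are needed.

\section{Structural Equivalences in Action}
\label{sec:action}

We fix the type theory (\S\ref{sec:fo}), define derivations
(\S\ref{sec:laws}), and derive the usual tools of path algebra
(\S\ref{sec:derived}).

\subsection{First-Order Types}
\label{sec:fo}

\emph{First-order type theory} has the type formers $\one$ and $\Sigma$, with
their $\eta$-rules, and intensional identity types with based path induction. A
\emph{signature} $\sigma$ is a finite list of \emph{sorts} $S_1,\dots,S_r$. Each
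$S_s$ is an uninterpreted type family over a closed type $\Delta_s$ that only
involves earlier sorts. A type variable is the case $\Delta_s=\one$. We write
$T_s$ for the total type $\Sigma_{\delta:\Delta_s}S_s(\delta)$, and $\Gamma.Y$
for the extension of a context by a type.

An equivalence $e:Y\simeq Y'$ in context $\Gamma$ is a term of $Y'$ in context
$\Gamma.Y$ that has an inverse up to pointwise equality. A type is
\emph{contractible} if its map to $\one$ is an equivalence. The \emph{shape} of
a type is its tree of type formers, with all terms erased. Substitution
preserves shapes. There is no computation at the level of types, so
judgmentally equal types have the same shape and judgmentally equal components.

\subsection{Laws and Derivations}
\label{sec:laws}

A \emph{first-order law} is an equivalence in some context over some signature.
An \emph{instance} of a law in a context $\Gamma$ is obtained by replacing its
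sorts with type families in $\Gamma$, and its variables with terms in $\Gamma$.
The \emph{basic laws} are the following equivalences, with their evident maps:
\[
\begin{array}{lrcl}
\law{unit} & \Sigma_{a:A}\one &\simeq& A\\[2pt]
\law{assoc} & \Sigma_{z:\Sigma_{a:A}B(a)}C(z) &\simeq&
   \Sigma_{a:A}\Sigma_{b:B(a)}C(a,b)\\[2pt]
\law{swap} & A\times B &\simeq& B\times A\\[2pt]
\law{sing} & \Sigma_{x:A}(a=x) &\simeq& \one .
\end{array}
\]
A \emph{library} is a set of laws that includes the basic ones.

\begin{definition}[Derivable equivalence]
The equivalences \emph{derivable} from a library form the least class that
contains the identities and the instances of the laws, and is closed under
composition, inverses, pointwise equality, and the following
\emph{$\Sigma$-rule}. If $e:Y\simeq Y'$ is derivable in $\Gamma$ and
$f_y:Z(y)\simeq Z'(e\,y)$ is derivable in $\Gamma.Y$, then
\[
\Sigma(e,f):\Sigma_{y:Y}Z(y)\simeq\Sigma_{y':Y'}Z'(y'),
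\qquad (y,z)\mapsto(e\,y,f_y\,z)
\]
is derivable in $\Gamma$. We write $Y\approx Y'$ when there is a derivable
equivalence between $Y$ and $Y'$. An equivalence is \emph{structural} if it is
derivable from the basic laws.
\end{definition}

By induction on derivations, derivability is stable under substitution and under
instantiation of sorts. Until \S\ref{sec:streams}, all types and terms in a
derivation are first-order.

\subsection{Derived Rules}
\label{sec:derived}

Univalent parametricity also uses congruence for identity types and transport in
type families. We did not include them as rules, because they can be derived.

\begin{lemma}
\label{lem:derived}
The following hold for every library.
\begin{enumerate}
\item If $C\approx\one$ and $c:C$, then $z\mapsto(c,z)$ is a derivable
equivalence $Z(c)\simeq\Sigma_{x:C}Z(x)$.
\item Transport $p_*:P(a)\simeq P(b)$ along any $p:a=b$ is derivable.
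\item Path inversion is derivable. If $\Sigma_{y:Y}E(y)\approx\one$ and
$r:E(a)$, then $p\mapsto p_*r$ is a derivable equivalence $(a=b)\simeq E(b)$.
\item If $e$ is derivable, so is $\mathsf{ap}_e:(a=b)\simeq(e\,a=e\,b)$.
Moreover $(u=_{\one}v)\approx\one$, and
$((a,c)=(b,d))\approx\Sigma_{p:a=b}(p_*c=d)$.
\item For any map $e:Y\to Y'$, let $\fib_e(y')=\Sigma_{y:Y}(e\,y=y')$. Then
$y\mapsto(e\,y,y,\refl)$ is a derivable equivalence
$Y\simeq\Sigma_{y':Y'}\fib_e(y')$. Hence $e$ is derivable whenever
$\fib_e(y')\approx\one$ in context $\Gamma.Y'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note first that \law{assoc}, \law{swap} and the $\Sigma$-rule allow us to
exchange two adjacent independent components of a nested $\Sigma$-type.

(1) The map $\one\to C$ with value $c$ is pointwise equal to the inverse of
$C\approx\one$, so it is derivable. The $\Sigma$-rule gives
$\one\times Z(c)\approx\Sigma_{x:C}Z(x)$, and we conclude by \law{swap} and
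\law{unit}.

(2) Apply (1) to $C=\Sigma_x(a=x)$ and $Z(x,q)=P(x)$, once at $(a,\refl)$ and
once at $(b,p)$. By path induction, the resulting map $P(a)\to P(b)$ is $p_*$.

(3) Consider $\Sigma_y\,E(y)\times(b=y)$. Grouping $y$ with $E(y)$ and using (1)
at $(a,r)$ reduces this type to $b=a$. Grouping $y$ with $b=y$ and using (1) at
$(b,\refl)$ reduces it to $E(b)$. By path induction, the composite
$(b=a)\simeq E(b)$ is $q\mapsto(q^{-1})_*r$. For $E(y)=(a=y)$ and $r=\refl$ this
is inversion, and precomposing with inversion gives the general claim.

(4) Apply (3) to the families $(e\,a=e\,y)$, $\one$, and
$\Sigma_{p:a=y}(p_*c=z)$. The first total type is reduced to $\one$ by the
$\Sigma$-rule and \law{sing}, the second by \law{unit}, and the third by
exchanging $z$ with $p$ and using \law{sing} twice.

(5) As in~\cite[Theorem~4.1]{OP18}, we have
$Y\approx\Sigma_y\one\approx\Sigma_y\Sigma_{y'}(e\,y=y')
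\approx\Sigma_{y'}\fib_e(y')$. Composing with the first projection gives $e$.
\end{proof}

A \emph{field} of sort $s$ and dimension $0$ is a type $S_s(\delta)$. A field of
sort $s$ and dimension $n+1$ is a type $a=_Zb$, where $Z$ is a field of sort $s$
and dimension $n$. A \emph{record} is a telescope of fields, which we identify
with its nested $\Sigma$-type. The empty record is $\one$.

\begin{lemma}
\label{lem:flatten}
Every first-order type is structurally equivalent to a record.
\end{lemma}

\begin{proof}
By induction on shapes. For a $\Sigma$-type, use the $\Sigma$-rule and
concatenate the two records. For $a=_Yb$, Lemma~\ref{lem:derived}(4) lets us
replace $Y$ with a record, and then split the identity type of that record into
identity types of its fields.
\end{proof}

\section{Contexts as Spaces}
\label{sec:spaces}

We now describe the models of a signature (\S\ref{sec:models}) and show that
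adding a field to a context attaches a cell to its generic model
(\S\ref{sec:cells}). Limits, colimits and diagrams of spaces are understood in
the $\infty$-categorical sense.

\subsection{Models of a Signature}
\label{sec:models}

Let $\mathsf{Cxl}$ be the category of contextual categories with $\one$,
$\Sigma$ and identity types, and let $\C_\sigma$ be the syntactic one over
$\sigma$. For $\D$ in $\mathsf{Cxl}$, let $\Loc\D$ be the $\infty$-category
obtained by inverting the equivalences. We import the following results.

\begin{theorem}[Internal language]
\label{thm:language}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{(\cite{AKL15}, \cite[\S\S7.5--7.6]{Cis19})} The
$\infty$-category $\Loc\D$ has finite limits, and $\D\to\Loc\D$ preserves the
terminal object and pullbacks of projections $\Gamma.Y\to\Gamma$. Homotopy
classes of maps $\Gamma.Y\to\Gamma.Y'$ over $\Gamma$ in $\Loc\D$ are the terms
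of $Y'$ in context $\Gamma.Y$, up to propositional equality.
\item[(b)] \emph{(\cite{KL18})} $\mathsf{Cxl}$ has a left semi-model structure in
which freely adding a type family is a cofibration. For each $\D$ there is an
object $\D^{\mathrm{Eqv}}$ of $\mathsf{Cxl}$, with two projections to $\D$, whose
contexts and types are spans of equivalences in $\D$.
\item[(c)] \emph{(Conjectured in~\cite{KL18}, proved in~\cite{NU25})} The functor
$\Loc$ induces an equivalence from the $\infty$-category presented by
$\mathsf{Cxl}$ to that of small $\infty$-categories with finite limits and left
exact functors.
\end{enumerate}
\end{theorem}

Reflexivity is an equivalence from $\Gamma.Y$ to $\Gamma.Y.Y.(x=y)$. By (a), the
context $\Gamma.(a=_Yb)$ is therefore the pullback in $\Loc\D$ of the diagonal
$\Gamma.Y\to\Gamma.Y.Y$ along $(a,b)$. In particular, a path between two terms in
a mapping space is represented by a term of their identity type.

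A \emph{model} of $\sigma$ is a left exact functor $M$ from $\Loc\C_\sigma$ to
spaces. We write $M_s=M(T_s)$.

\begin{proposition}
\label{prop:models}
The empty signature has a unique model. If $\sigma'$ extends $\sigma$ with a
sort over $\Delta$, then the $\infty$-category of models of $\sigma'$ is that of
triples consisting of a model $M$ of $\sigma$, a space $E$, and a map
$E\to M(\Delta)$.
\end{proposition}

\begin{proof}
Let $J$ be the empty category, the point $[0]$, or the arrow $[1]$. Let $\C_J$
be the syntactic category on, respectively, no sort, a type, or a type with a
family over it. We claim that $\Loc\C_J$ is the free $\infty$-category with
finite limits on $J$.

A morphism $f:\C_J\to\D$ determines a diagram $J\to\Loc\D$. Up to equivalence
every diagram arises in this way, since a context can be replaced with a
$\Sigma$-type and a map with its family of fibers. Suppose that $f$ and $g$
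determine equivalent diagrams. The graphs of these equivalences define a
morphism $\C_J\to\D^{\mathrm{Eqv}}$ over $(f,g)$; this is the first-order case
of the abstraction theorem of univalent parametricity. The two legs of the spans
then give a natural equivalence $\Loc f\simeq\Loc g$.

By Theorem~\ref{thm:language}(c), any left exact functor $\Loc\C_J\to\Loc\D$ is
represented by a zigzag in $\mathsf{Cxl}$ whose backward arrows are weak
equivalences. By induction on the zigzag, it is equivalent to some $\Loc f$.
Indeed, given a weak equivalence $w:\D_1\to\D_2$ and $f_2:\C_J\to\D_2$, we can
choose $f_1$ such that $wf_1$ and $f_2$ have equivalent diagrams, and then
$\Loc(wf_1)\simeq\Loc f_2$. So left exact functors $\Loc\C_J\to\Loc\D$ and
diagrams $J\to\Loc\D$ are in bijection up to equivalence. Every small
$\infty$-category with finite limits is equivalent to some $\Loc\D$, so the
claim follows from the Yoneda lemma.

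The case $J=\emptyset$ is the first assertion. For the second,
$\C_{\sigma'}$ is the pushout of the cofibration $\C_{[0]}\to\C_{[1]}$ along the
morphism $\C_{[0]}\to\C_\sigma$ that selects $\Delta$. All these objects are
cofibrant, so $\Loc$ preserves this pushout. Taking left exact functors into
spaces gives the result.
\end{proof}

A model is thus a list of spaces $M_s$ with maps $M_s\to M(\Delta_s)$, where the
target depends only on the earlier sorts. As in any comma category of this form,
colimits are computed sort by sort, and equivalences are detected sort by sort.

The \emph{generic model} of a context is $\gen\Gamma=\Map(\Gamma,-)$. By the
Yoneda lemma, maps $\gen\Gamma\to M$ are points of $M(\Gamma)$. The contravariant
functor $\Gamma\mapsto\gen\Gamma$ is fully faithful and takes finite limits to
colimits. We define the \emph{space of a context} by
\[
|\Gamma|_s=\gen\Gamma_s=\Map(\Gamma,T_s),
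\qquad |\Gamma|=\coprod_s|\Gamma|_s .
\]
A substitution $\rho:\Gamma'\to\Gamma$ induces $\rho^*:|\Gamma|\to|\Gamma'|$, and
pullbacks in $\Loc\C_\sigma$ become pushouts of spaces.

\subsection{Fields are Cells}
\label{sec:cells}

Fix a sort $s$. Given a model $M$ and a map $M_s\to E$ of spaces over
$M(\Delta_s)$, let $M[E]$ be the model with $E$ in place of $M_s$ and the same
spaces at all other sorts. For a later sort $t$, its structure map is the
composite $M_t\to M(\Delta_t)\to M[E](\Delta_t)$. By
Proposition~\ref{prop:models}, extending a map $M\to N$ to $M[E]$ amounts to
extending $M_s\to N_s$ to $E$ over $N(\Delta_s)$. Comparing universal properties
gives
\begin{equation}
\label{eq:point}
\gen{\Gamma.S_s(\delta)}\simeq\gen\Gamma\bigl[\,|\Gamma|_s\sqcup\{*\}\,\bigr],
\end{equation}
where the new point lies over $\delta$.

Every field of sort $s$ and dimension $n$ is a substitution instance of a generic
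field $Z_n$, which lives in a context $\partial_n$ of boundaries:
\[
\partial_0=(\delta:\Delta_s),\quad Z_0=S_s(\delta),\qquad
\partial_{n+1}=\partial_n.(a:Z_n).(b:Z_n),\quad Z_{n+1}=(a=b).
\]
Let $D_n=\partial_n.Z_n$. We call $\gen{\partial_n}\to\gen{D_n}$ the
\emph{generic $n$-cell}. Let $P=\gen{\Delta_s}$. Its space of sort $s$ is empty,
because $\Delta_s$ only involves earlier sorts. For a space $X$, we form $P[X]$
using the constant map to the generic point of $P(\Delta_s)$. We write
$\mathbb D^n$ for the disk and $\mathbb S^{n-1}$ for its boundary.

\begin{lemma}
\label{lem:cells}
The generic $n$-cell is $P[\mathbb S^{n-1}]\to P[\mathbb D^n]$, and the two maps
$\gen{D_n}\to\gen{\partial_{n+1}}$ are the inclusions of the hemispheres. The
pushouts of the generic $n$-cell along maps to a model $M$ are exactly the maps
$M\to M[E]$ where $E$ is a space over $M(\Delta_s)$ obtained from $M_s$ by
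attaching an $n$-cell.
\end{lemma}

\begin{proof}
The case $n=0$ of the first assertion is~\eqref{eq:point}. The induction step
follows because $\partial_{n+1}$ is the pullback $D_n\times_{\partial_n}D_n$ and
the projection $D_{n+1}\to D_n$ is an equivalence.

Pushouts are computed sort by sort, so a pushout of the generic cell has the
stated form. Conversely, take a characteristic map
$(\mathbb D^n,\mathbb S^{n-1})\to(E,M_s)$. The image of the center in
$M(\Delta_s)$ is a map $P\to M$. Contracting the disk to its center makes the
characteristic map a map over this point. This gives a square from the generic
cell to $M\to M[E]$, which is a pushout at every sort.
\end{proof}

\section{The Torsion of an Equivalence}
\label{sec:torsion}

The homotopy type $|\Gamma|$ forgets how $\Gamma$ was written. We recall the
finer notion of a simple space (\S\ref{sec:simple}), show that $|\Gamma|$ is one
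(\S\ref{sec:simplectx}), and deduce that structural equivalences have no torsion
(\S\ref{sec:sound}).

\subsection{Simple Spaces}
\label{sec:simple}

The Whitehead group of a group $G$ is $\Wh(G)=K_1(\mathbb Z[G])/\{\pm g\}$. For
a space $X$, let $\Wh X$ be the direct sum of the Whitehead groups of the
fundamental groups of its components. This is a functor on the homotopy
category.

An \emph{elementary expansion} is an inclusion of CW complexes
$L\subset L\cup e^n\cup e^{n+1}$ of the following kind: some characteristic map
of $e^{n+1}$ restricts on one hemisphere of $\mathbb S^n$ to a characteristic map
of $e^n$, and sends the other hemisphere into $L$. The reverse operation is an
\emph{elementary collapse}.

\begin{theorem}[Whitehead torsion; {\cite{Whi50}, \cite[\S\S21--23]{Coh73}}]
\label{thm:whitehead}
A homotopy equivalence $f:K\to L$ of finite CW complexes has a torsion
$\tau(f)\in\Wh L$, with the following properties.
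\begin{enumerate}
\item[(a)] Homotopic maps have equal torsion, and $\tau(gf)=\tau(g)+g_*\tau(f)$.
\item[(b)] Let $K=K_1\cup K_2$ be a union of subcomplexes with intersection
$K_0$, and likewise for $L$. If $f$ restricts to homotopy equivalences
$f_i:K_i\to L_i$, then $\tau(f)$ is the sum of the images of $\tau(f_1)$,
$\tau(f_2)$ and $-\tau(f_0)$.
\item[(c)] Fix $K$, and consider the inclusions $K\subset L$ that are homotopy
equivalences, identifying $\Wh L$ with $\Wh K$. Every element of $\Wh K$ is the
torsion of such an inclusion. The torsion is zero if and only if $L$ can be
turned into $K$ by finitely many elementary expansions and collapses that remove
no cell of $K$.
\end{enumerate}
\end{theorem}

An equivalence with zero torsion is called \emph{simple}. A \emph{simple space}
is a space together with an equivalence from a finite CW complex, where two such
equivalences are identified if they differ by a simple one (see
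also~\cite{FLS10}). By (a), an equivalence of simple spaces has a well-defined
torsion.

The pushout of a span of simple spaces is again a simple space. To see this, use
mapping cylinders to represent the span by inclusions $K_1\supset K_0\subset K_2$
and take the union; by (b), the result does not depend on the choices. A pushout
square of simple spaces is \emph{simple} if its last corner carries this
structure. The notion is symmetric in the two legs.

\begin{lemma}
\label{lem:paste}
Consider two pushout squares of simple spaces, of which the left one is simple:
\[
\begin{array}{ccccc}
X_0&\xrightarrow{\ f\ }&X_1&\longrightarrow&X_2\\
\downarrow&&\ \downarrow{\scriptstyle j}&&\downarrow\\
Y_0&\xrightarrow{\ g\ }&Y_1&\longrightarrow&Y_2
\end{array}
\]
\begin{enumerate}
\item The right square is simple if and only if the outer rectangle is.
\item If $f$ is an equivalence, then $\tau(g)=j_*\tau(f)$.
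\end{enumerate}
\end{lemma}

\begin{proof}
Represent the top row and the left column by inclusions of CW complexes. Then
$Y_1=Y_0\cup X_1$. Both conditions in (1) say that $Y_2$ is the simple space
$Y_0\cup X_2$. For (2), apply Theorem~\ref{thm:whitehead}(b) to
$Y_0\cup X_0\subset Y_0\cup X_1$.
\end{proof}

\subsection{The Simple Space of a Context}
\label{sec:simplectx}

The space of the empty context is empty. Given a simple structure on $|\Gamma|$,
we define one on $|\Gamma.Y|$ by recursion on the shape of $Y$:
\begin{align*}
|\Gamma.\one|&=|\Gamma| &
|\Gamma.\Sigma_YZ|&=|\Gamma.Y.Z|\\
|\Gamma.S_s(\delta)|&=|\Gamma|\sqcup\{*\} &
|\Gamma.(a=_Yb)|&=|\Gamma|\sqcup_{|\Gamma.Y.Y|}|\Gamma.Y| .
\end{align*}
The last clause is the simple pushout, along $(a,b)^*$, of the map
$\nabla:|\Gamma.Y.Y|\to|\Gamma.Y|$ induced by the diagonal. By
\S\ref{sec:spaces}, each clause has the correct underlying space.

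\begin{lemma}[Substitution]
\label{lem:subst}
Let $\rho:\Gamma'\to\Gamma$ be a substitution, $Y$ a type in $\Gamma$, and
$Y'=Y[\rho]$.
\begin{enumerate}
\item $|\Gamma'.Y'|$ is the simple pushout of $|\Gamma|\to|\Gamma.Y|$ along
$\rho^*$.
\item For all terms $a',b':Y'$ in $\Gamma'$, the space $|\Gamma'.(a'=b')|$ is the
simple pushout of $\nabla:|\Gamma.Y.Y|\to|\Gamma.Y|$ along $(\rho,a',b')^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that (1), for all types of a given shape, implies (2) for that
shape. In
\[
\begin{array}{ccccc}
|\Gamma|&\longrightarrow&|\Gamma.Y.Y|&\xrightarrow{\ \nabla\ }&|\Gamma.Y|\\
\downarrow&&\downarrow&&\downarrow\\
|\Gamma'|&\longrightarrow&|\Gamma'.Y'.Y'|&\xrightarrow{\ \nabla\ }&|\Gamma'.Y'|
\end{array}
\]
the left square is simple by two uses of (1) and pasting, and the outer rectangle
is simple by (1). Hence the right square is simple. Pasting it with the square
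that defines $|\Gamma'.(a'=b')|$ gives (2).

We now prove (1) by induction on shapes. It is immediate for $\one$ and for a
sort, and it follows by pasting for $\Sigma$. For a type $a=_Yb$, the induction
hypothesis gives (2) for $Y$. So $|\Gamma'.(a[\rho]=b[\rho])|$ is the simple
pushout of $\nabla$ along the composite $|\Gamma.Y.Y|\to|\Gamma|\to|\Gamma'|$.
The simple pushout along the first of these two maps is $|\Gamma.(a=b)|$, and we
conclude by Lemma~\ref{lem:paste}(1).
\end{proof}

\subsection{Structural Equivalences Have No Torsion}
\label{sec:sound}

\begin{definition}[Torsion]
An equivalence $e:Y\simeq Y'$ in context $\Gamma$ induces an equivalence of
simple spaces $e^*:|\Gamma.Y'|\to|\Gamma.Y|$. The \emph{torsion} of $e$ is
$\tau(e)=\tau(e^*)\in\Wh|\Gamma.Y|$.
\end{definition}

\begin{proposition}[Soundness]
\label{prop:sound}
\leavevmode
\begin{enumerate}
\item Pointwise equal equivalences have equal torsion, and
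$\tau(e'\circ e)=\tau(e)+(e^*)_*\tau(e')$.
\item $\tau(\Sigma(e,f))=\tau(f)+j_*\tau(e)$, where
$j:|\Gamma.Y|\to|\Gamma.Y.Z|$.
\item Every instance of a basic law has zero torsion.
\end{enumerate}
Hence every structural equivalence has zero torsion.
\end{proposition}

\begin{proof}
(1) is Theorem~\ref{thm:whitehead}(a).

(2) Factor $\Sigma(e,f)$ as $\Sigma(\mathrm{id},f)$ followed by
$\Sigma(e,\mathrm{id})$. The first factor induces the same map of spaces as $f$.
The second induces a simple pushout of $e^*$, by Lemma~\ref{lem:subst}(1), so
Lemma~\ref{lem:paste}(2) applies.

(3) For \law{unit}, this holds by definition. For \law{assoc}, it follows in the
same way as (2) from the definition $|\Gamma.\Sigma_AB|=|\Gamma.A.B|$. For
\law{swap}, Lemma~\ref{lem:subst}(1), applied to weakenings, shows that both
sides are the simple pushout of $|\Gamma.A|\leftarrow|\Gamma|\to|\Gamma.B|$. For
\law{sing}, consider
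\[
\begin{array}{ccccc}
|\Gamma.A|&\longrightarrow&|\Gamma.A.A|&\xrightarrow{\ \nabla\ }&|\Gamma.A|\\
\downarrow&&\downarrow&&\downarrow\\
|\Gamma|&\longrightarrow&|\Gamma.(x:A)|&\longrightarrow&|\Gamma.(x:A).(a=x)|
\end{array}
\]
where the first two vertical maps substitute $a$ for the first variable of type
$A$. The two squares are simple by the two parts of Lemma~\ref{lem:subst}. The
top composite is the identity, so the bottom composite is simple by
Lemma~\ref{lem:paste}.
\end{proof}

We can now refine Lemma~\ref{lem:cells} to simple spaces.

\begin{lemma}
\label{lem:field}
If $Z$ is a field of sort $s$ and dimension $n$, then the simple space
$|\Gamma.Z|$ is obtained from $|\Gamma|$ by attaching an $n$-cell to
$|\Gamma|_s$ and leaving the other sorts unchanged.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:subst}(1), it suffices to show that
$|\partial_n|\to|D_n|$ is the inclusion of simple spaces
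$|\Delta_s|\sqcup\mathbb S^{n-1}\subset|\Delta_s|\sqcup\mathbb D^n$. For $n=0$
this is the definition. For the induction step, $|\partial_{n+1}|$ is the simple
pushout of two copies of $|D_n|$ along $|\partial_n|$, and $|D_n|\to|D_{n+1}|$ is
simple because it comes from \law{sing}.
\end{proof}

\section{Torsion is the Only Obstruction}
\label{sec:complete}

For the converse, we have to turn a sequence of expansions and collapses into a
derivation. A complex does not determine a record: one must order the cells,
orient them, and choose terms for their boundaries. We show that all these
choices give structurally equivalent records (\S\ref{sec:present}), and then
prove Theorem~A (\S\ref{sec:classification}).

\subsection{Presenting Complexes by Records}
\label{sec:present}

Fix a context $\Gamma$. A \emph{presentation} of a model $X$ under $\gen\Gamma$
is a record $\Theta$ in $\Gamma$ together with an equivalence
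$\gen{\Gamma.\Theta}\simeq X$ under $\gen\Gamma$. By the Yoneda lemma and
Theorem~\ref{thm:language}(a), two presentations of $X$ determine an equivalence
between their records, up to pointwise equality. They are \emph{congruent} if
this comparison is structural. A \emph{class} on $X$ is a congruence class of
presentations.

\begin{lemma}
\label{lem:attach}
Let $\xi$ be a class on $X$.
\begin{enumerate}
\item A pushout square from a generic cell to a map $X\to X'$ induces a class on
$X'$, which depends only on $\xi$ and the homotopy class of the square.
\item For $n\geq1$, this class does not change if the square is precomposed with
the reflection that exchanges the hemispheres of $\mathbb S^{n-1}$.
\item If two cells are both attached to $X$, the class induced on the result does
not depend on their order.
\item Let $X\to X'\to X''$ be the pushout of
$\gen{D_n}\to\gen{\partial_{n+1}}\to\gen{D_{n+1}}$ along a map $\gen{D_n}\to X$.
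This attaches an $n$-cell and then an $(n+1)$-cell. The equivalence $X\to X''$
carries $\xi$ to the induced class.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\Theta$ in $\xi$.

(1) The attaching map is a point $\varphi$ of $\Map(\Gamma.\Theta,\partial_n)$.
Choose a substitution $t$ and a path from $t$ to $\varphi$. Since
$\gen{\Gamma.\Theta.Z_n[t]}$ is the pushout along $t$, this path makes
$\Theta.Z_n[t]$ a presentation of $X'$.

A second choice $t'$ differs from the first by a path from $t$ to $t'$, which is
represented by a term $h:t=t'$. The comparison $Z_n[t]\simeq Z_n[t']$ is
transport along $h$. Indeed, both maps are pulled back from the case where $t$,
$t'$ and $h$ are variables, and there they agree because they agree when $h$ is
$\refl$. So the comparison is structural by Lemma~\ref{lem:derived}(2).

If $\Theta'$ is another member of $\xi$, with comparison
$u:\Theta'\simeq\Theta$, we may use $t\circ u$ for $\Theta'$. The new comparison
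is $\Sigma(u,\mathrm{id})$, which is structural. Finally, a homotopy of squares
can be absorbed into the choice of the path from $t$ to $\varphi$.

(2) The reflection is induced by exchanging the two endpoints in $\partial_n$ and
inverting the path in $Z_n$. So the comparison is the inversion
$(a=b)\simeq(b=a)$, which is structural by Lemma~\ref{lem:derived}(3).

(3) Choose both boundary substitutions in context $\Gamma.\Theta$. The comparison
then exchanges two independent fields.

(4) Represent $\gen{D_n}\to X$ by a boundary $t$ and a term $a:Z_n[t]$. The
induced class contains $\Theta.(b:Z_n[t]).(a=b)$, and the comparison is the
projection to $\Theta$. It is structural by \law{sing}.
\end{proof}

Now fix a sort $s$. Let $B=\gen\Gamma(\Delta_s)$, and represent the simple space
$|\Gamma|_s$ by a finite CW complex $K$. By an \emph{extension} of $K$ we mean a
finite CW complex $L\supset K$ with a map $L\to B$ that extends $K\to B$.

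\begin{proposition}
\label{prop:present}
Every extension $L$ determines a class $[L]$ on $\gen\Gamma[L]$, such that:
\begin{enumerate}
\item $[L]$ contains a record with one field of sort $s$ for each cell of
$L\setminus K$, and for every $\Theta$ in $[L]$ the equivalence
$|\Gamma.\Theta|_s\simeq L$ is simple;
\item every record whose fields all have sort $s$ belongs to some $[L]$;
\item if $L\subset L'$ is an elementary expansion of extensions, then the
equivalence $\gen\Gamma[L]\to\gen\Gamma[L']$ carries $[L]$ to $[L']$.
\end{enumerate}
\end{proposition}

\begin{proof}
Order the cells of $L\setminus K$ so that each initial segment forms, with $K$, a
subcomplex. Choose characteristic maps. By Lemma~\ref{lem:cells}, each of them
gives a pushout of a generic cell. Starting from the empty record,
Lemma~\ref{lem:attach}(1) yields a class $[L]$.

Two characteristic maps of the same cell are homotopic as maps of pairs, after a
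reflection if necessary: shrink both to small disks around an interior point of
the cell, where they differ by a map of degree $\pm1$. So $[L]$ does not depend
on the characteristic maps, by Lemma~\ref{lem:attach}(1) and (2). Any two
admissible orders are connected by transpositions of adjacent cells that are both
attached to the preceding subcomplex. So $[L]$ does not depend on the order, by
Lemma~\ref{lem:attach}(3).

(1) The record just constructed has one field per cell. Its equivalence with $L$
is simple by Lemma~\ref{lem:field} and induction on the cells. The same holds for
congruent records by Proposition~\ref{prop:sound}.

(2) Proceed field by field. By Lemma~\ref{lem:cells}, the next field attaches a
cell over $B$. By cellular approximation, its attaching map is homotopic to a
cellular one, and we use the latter to build the next complex. This homotopy does
not affect the induced class.

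(3) List the two new cells last, with the characteristic maps provided by the
definition of an expansion. They form a pushout of
$\mathbb D^n\subset\mathbb S^n\subset\mathbb D^{n+1}$. As $\mathbb D^{n+1}$ is
contractible, this sequence can be regarded as lying over a single point of $B$.
By Lemma~\ref{lem:cells}, we are in the situation of Lemma~\ref{lem:attach}(4).
\end{proof}

\subsection{The Classification}
\label{sec:classification}

\begin{theorem}[Classification of structural equivalences]
\label{thm:main}
A first-order equivalence $e$ is structural if and only if $\tau(e)=0$.
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:sound}. Conversely, suppose that
$\tau(e)=0$. By Lemma~\ref{lem:derived}(5), $e$ is a structural equivalence
followed by the projection $\Sigma_{y'}\fib_e(y')\to Y'$. This projection
therefore has zero torsion. By the same lemma, it suffices to prove the following
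claim, for every context $\Gamma$:
\begin{center}
if $|\Gamma|\to|\Gamma.F|$ is a simple equivalence, then $F\approx\one$.
\end{center}
By Proposition~\ref{prop:sound}, the hypothesis is invariant under structural
equivalence. By Lemma~\ref{lem:flatten}, we may thus assume that $F$ is a record.

Suppose first that all fields of $F$ have the same sort $s$. By
Proposition~\ref{prop:present}(2) and (1), $F$ belongs to $[L]$ for an extension
such that $K\subset L$ is a simple equivalence. By
Theorem~\ref{thm:whitehead}(c), a sequence of expansions and collapses leads from
$L$ to $K$ through complexes that contain $K$. We make each of them an extension:
at a collapse we restrict the map to $B$, and at an expansion we compose it with
a retraction. By Proposition~\ref{prop:present}(3), the classes correspond at
every step. The last class $[K]$ contains the empty record, so $F\approx\one$.

In general, we first sort the fields. Suppose that a field $Z$ of sort $t$ is
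immediately followed by a field $Z'$ of an earlier sort $s$, and let $\Gamma'$ be
the context that precedes them. The map $\gen{\Gamma'}\to\gen{\Gamma'.Z}$ is an
equivalence at all sorts up to $s$, and the boundary context $\partial_n$ of $Z'$
only involves these sorts. Hence
$\Map(\Gamma',\partial_n)\to\Map(\Gamma'.Z,\partial_n)$ is an equivalence. The
boundary of $Z'$ is therefore propositionally equal to one that does not depend
on $Z$. After a transport, the two fields are independent and can be exchanged.

We may thus assume that $F=F_1.\cdots.F_r$, where $F_s$ consists of fields of
sort $s$. By Lemma~\ref{lem:field}, adding $F_s$ only changes the simple space of
sort $s$, and no other block changes that space. So each block induces a simple
equivalence. By the first case, $F_s\approx\one$ in context
$\Gamma.F_1.\cdots.F_{s-1}$. Removing the blocks from last to first gives
$F\approx\one$.
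\end{proof}

For a contractible type $F$ in $\Gamma$, let $\tau_F\in\Wh|\Gamma|$ be the torsion
of $|\Gamma|\to|\Gamma.F|$, where we use this equivalence to identify the two
Whitehead groups.

\begin{theorem}[The group of contractible types]
\label{thm:group}
The map $F\mapsto\tau_F$ is a bijection from the contractible first-order types
in $\Gamma$, up to structural equivalence, onto $\Wh|\Gamma|$. It takes $\one$ to
$0$ and products to sums.
\end{theorem}

\begin{proof}
Clearly $\tau_{\one}=0$. By Lemmas~\ref{lem:subst}(1) and~\ref{lem:paste}(2),
the torsion of $|\Gamma.F|\to|\Gamma.F.F'|$ is the image of $\tau_{F'}$, so
$\tau_{F\times F'}=\tau_F+\tau_{F'}$. The unique equivalence $F\simeq F'$ has
torsion $\tau_F-\tau_{F'}$, so the map is well defined and injective by
Theorem~\ref{thm:main}.

For surjectivity it suffices, by additivity, to reach each
$x\in\Wh|\Gamma|_s$. By Theorem~\ref{thm:whitehead}(c), $x$ is the torsion of an
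inclusion $K\subset L$. A retraction makes $L$ an extension. Let $F$ be the record
of Proposition~\ref{prop:present}(1). It is contractible because
$\gen\Gamma\to\gen\Gamma[L]$ is an equivalence, and $\tau_F=x$.
\end{proof}

\begin{corollary}
\label{cor:complete}
\leavevmode
\begin{enumerate}
\item If $\Gamma$ and $Y$ consist of fields, none of dimension $2$, then every
first-order equivalence from $Y$ to any type is structural.
\item Let $G$ be a finitely presented group. The basic laws derive all
first-order equivalences for which $|\Gamma.Y|$ is connected with fundamental
group $G$ if and only if $\Wh(G)=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The complex $|\Gamma.Y|$ has no $2$-cells, so its fundamental groups are
free. Free groups have trivial Whitehead group~\cite{Sta65}.

(2) One direction is Theorem~\ref{thm:main}. For the other, work over one type
variable. Proposition~\ref{prop:present}(1), applied in the empty context, turns
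a finite presentation complex of $G$ into a context $\Gamma$. If $\Wh(G)\neq0$,
Theorem~\ref{thm:group} gives a contractible $F$ in $\Gamma$ for which
$F\simeq\one$ is not structural.
\end{proof}

\section{Finitely Many Laws are Not Enough}
\label{sec:nobasis}

We return to the records of the introduction (\S\ref{sec:lens}) and use them to
prove Theorem~B (\S\ref{sec:libraries}). They live over the signature with one
type variable $A$, whose models are simply spaces.

\subsection{Case Study: Lens Records}
\label{sec:lens}

Let $p$ be a prime that does not divide $q$, and let $C_p$ be the cyclic group of
order $p$. The three-dimensional lens space $L(p,q)$ has fundamental group $C_p$.
We use two classical facts~\cite[\S\S29--30]{Coh73}. The spaces $L(p,q)$ and
$L(p,q')$ are homotopy equivalent if and only if one of $\pm qq'$ is a square
modulo $p$. They are related by a simple equivalence if and only if
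$q'\equiv\pm q^{\pm1}$ modulo $p$.

\begin{proposition}
\label{prop:lens}
For every prime $p\geq7$, the closed records $\Lens_{p,1}$ and $\Lens_{p,4}$ are
equivalent in first-order type theory, and every first-order equivalence between
them has nonzero torsion.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:field}, the simple space $|\Lens_{p,q}|$ is a complex with one
cell in each dimension from $0$ to $3$. Its $2$-skeleton $X$ is the presentation
complex of $\langle t\mid t^p\rangle$. By the Hurewicz theorem, $\pi_2X$ embeds
into the cellular $2$-chains $\mathbb Z[C_p]$ of the universal cover.

The sphere along which \texttt{top} is attached consists of two copies of the
$2$-cell, joined by a cylinder in the $1$-skeleton that drags the base point $q$
times around the loop. Its chain is therefore $t^q-1$, up to a factor $\pm t^k$
that reflects the choice of an orientation and a lift. This is also the attaching
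class in the standard cell structure of $L(p,q)$~\cite[\S28]{Coh73}, up to
replacing $q$ with its inverse modulo $p$, which gives a homeomorphic space.
Homotopic attaching maps give the same simple space. So $|\Lens_{p,q}|$ is
related to $L(p,q)$ by a simple equivalence.

Since $4$ is a square, the generic models of the two records are equivalent. By
the Yoneda lemma and Theorem~\ref{thm:language}(a), so are the records. Since
$4\not\equiv\pm1$ modulo $p$, no equivalence between their spaces is simple.
\end{proof}

\subsection{Arbitrary Finite Libraries}
\label{sec:libraries}

A single law has infinitely many instances, with unrelated fundamental groups.
We control them all at once, as follows. After some paths have been declared
trivial, the law becomes structural, by Theorem~\ref{thm:main}. And in a model
that only sees a large prime, these paths are trivial anyway.

Call an equivalence $e:Z\simeq Z'$, in a context $\Gamma$ over one type variable,
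\emph{$p$-trivial} if $\chi_*\tau(e)=0$ in $\Wh(C_p)$ for every map
$\chi:|\Gamma.Z|\to BC_p$.

\begin{lemma}
\label{lem:ptrivial}
Let $\ell$ be a first-order law, over any signature. For all but finitely many
primes $p$, every instance of $\ell$ over one type variable is $p$-trivial.
\end{lemma}

\begin{proof}
Write $\ell:Y\simeq Y'$, in a context $\Gamma_0$ over a signature $\sigma_0$, and
let $\Xi=\Gamma_0.Y'$. We take any prime $p$ that does not divide the order of
the torsion subgroup of $H_1(|\Xi|;\mathbb Z)$.

\emph{Making the law structural.} Let $G$ be the fundamental group of a component
of some $|\Xi|_s=\Map(\Xi,T_s)$. It is finitely presented, so the kernel of its
map onto its largest free abelian quotient is normally generated by finitely many
loops. Represent the base point by a term $x:T_s$ and these loops by terms
$\gamma:x=x$, in context $\Xi$. Let $R$ be the product of the types
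$\gamma=\refl$, over all these loops, all components and all sorts.

The map $|\Xi|\to|\Xi.R|$ kills every $\gamma$. On each fundamental group, it
therefore factors through a free abelian group. Such groups have trivial
Whitehead group~\cite{BHS64}, so $\Wh|\Xi|\to\Wh|\Xi.R|$ is zero. By
Proposition~\ref{prop:sound}(2), the equivalence
\[
\Sigma(\ell,\mathrm{id}):\Sigma_{y:Y}R(\ell\,y)\simeq\Sigma_{y':Y'}R(y')
\]
has zero torsion. By Theorem~\ref{thm:main} it is structural, and so are all its
instances.

Let $e:Z\simeq Z'$ be an instance of $\ell$ in a context $\Gamma$ over one type
variable. Let $R_e$ be the corresponding instance of $R(\ell\,y)$, a type in
$\Gamma.Z$. By Proposition~\ref{prop:sound}, the image of $\tau(e)$ in
$\Wh|\Gamma.Z.R_e|$ is zero. It remains to show that every
$\chi:|\Gamma.Z|\to BC_p$ extends to $|\Gamma.Z.R_e|$.

\emph{Extending $\chi$.} Let $N$ be the model with $N(A)=BC_p$, so that
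$N(\Gamma')=\Map(|\Gamma'|,BC_p)$ for every context $\Gamma'$. Then $\chi$ is a
point of $N(\Gamma.Z)$, and we have to lift it to $N(\Gamma.Z.R_e)$. Each
$N(\Gamma')$ is a $1$-type whose fundamental groups are elementary abelian
$p$-groups. By the long exact sequence, the same holds for the fibers of maps
between these spaces.

Let $g\in N(\Gamma)$ be the image of $\chi$, and let $\iota$ be the instantiation
of the sorts of $\sigma_0$ that defines $e$. Sending a context $\Theta$ over
$\sigma_0$ to the fiber of $N(\Gamma.\iota\Theta)\to N(\Gamma)$ at $g$ defines a
model $N_g$ of $\sigma_0$. The point $\chi$, together with $e$ and the terms
substituted for $\Gamma_0$, gives a point of $N_g(\Xi)$, that is, a map
$\gen\Xi\to N_g$. At sort $s$, this is a map $|\Xi|_s\to N_g(T_s)$.

By the choice of $p$, every homomorphism from $G$ to an elementary abelian
$p$-group factors through the largest free abelian quotient of $G$. So every
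$\gamma$ becomes trivial in $N_g(T_s)$. Since $N_g$ takes identity types to path
spaces, our point lifts to $N_g(\Xi.R)$. This is the required lift of $\chi$.
\end{proof}

\begin{theorem}[No finite basis]
\label{thm:nobasis}
Consider a finite library of first-order laws. For all sufficiently large primes
$p$, no equivalence between $\Lens_{p,1}$ and $\Lens_{p,4}$ has a first-order
derivation from it. For the basic laws, this holds for every prime $p\geq7$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ptrivial}, for large $p$ all instances of all the laws are
$p$-trivial. For the basic laws, this holds for every $p$. By the formulas of
Proposition~\ref{prop:sound}, $p$-triviality is preserved by composition,
inverses, pointwise equality and the $\Sigma$-rule. So every derivable
equivalence is $p$-trivial.

There is a map $\chi:|\Lens_{p,1}|\to BC_p$ that is an isomorphism on fundamental
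groups. A $p$-trivial equivalence out of $\Lens_{p,1}$ therefore has zero
torsion. We conclude by Proposition~\ref{prop:lens}.
\end{proof}

\section{One Law on Streams is Enough}
\label{sec:streams}

We now move to Martin-L\"of type theory with $\one$, $\Sigma$, $\Pi$, identity
types, $\Nat$, universes and function extensionality. Laws may be instantiated at
all types and terms of this theory, and Lemma~\ref{lem:derived} holds with the
same proof. We show that a fifth law makes the library complete
(\S\ref{sec:swindle}) and apply this to univalence (\S\ref{sec:ua}).

\subsection{Absorbing Contractible Types}
\label{sec:swindle}

According to Theorem~\ref{thm:group}, a contractible first-order type has an
inverse under $\times$. There is a formula for the inverse, which is valid for
all types.

\begin{lemma}
\label{lem:inverse}
If $W$ is contractible with center $w$, then $W\times(w=w)\approx\one$, using
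only the basic laws.
\end{lemma}

\begin{proof}
For $x:W$, transport along the contraction $w=x$ gives $(w=w)\approx(w=x)$. Hence
$W\times(w=w)\approx\Sigma_{x:W}(w=x)\approx\one$.
\end{proof}

In a theory with uniqueness of identity proofs, one could add the law
$(a=a)\simeq\one$, and this lemma would make every contractible type derivably
trivial. Torsion is thus a feature of proof-relevant equality. With
proof-relevant equality, we can instead cancel against an infinite product, as in
the Eilenberg swindle. The law we need is
\[
\law{cons}\qquad(\Nat\to A)\simeq A\times(\Nat\to A).
\]

\begin{theorem}[Five laws suffice]
\label{thm:streams}
In Martin-L\"of type theory with $\Nat$ and function extensionality, every
equivalence is derivable from the basic laws and \law{cons}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:derived}(5), it suffices to show that $X\approx\one$ for every
contractible $X$. By function extensionality, $W=(\Nat\to X)$ is contractible.
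Let $w$ be its center and $\Omega=(w=w)$. By Lemma~\ref{lem:inverse} and
\law{cons},
\[
X\approx X\times\one\approx X\times(W\times\Omega)\approx(X\times W)\times\Omega
\approx W\times\Omega\approx\one.\qedhere
\]
\end{proof}

This derivation has a fixed number of steps. It uses the proof that the given map
is an equivalence, so it does not provide a way of discovering equivalences.

\subsection{Univalence from Unconditional Equations}
\label{sec:ua}

Orton and Pitts consider the following equations between types of a universe:
\[
\law{unit}:A=\Sigma_{a:A}\one,\qquad
\law{flip}:\Sigma_{a:A}\Sigma_{b:B}C(a,b)=\Sigma_{b:B}\Sigma_{a:A}C(a,b).
\]
Their \emph{computation rules} say that coercion along them is propositionally
the evident map. Assuming function extensionality, they prove that univalence is
equivalent to these two equations, their computation rules, and the axiom that
every contractible type equals $\one$~\cite[Corollary~4.4]{OP18}. The last axiom
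can be replaced with two equations that have no hypothesis.

\begin{theorem}[Equational univalence]
\label{thm:ua}
Assume function extensionality. A universe that contains $\one$ and $\Nat$ and is
closed under $\Sigma$, $\Pi$ and identity types is univalent if and only if it
has the equations \law{unit} and \law{flip}, with their computation rules, and,
for all $A$ and $a:A$, equations
\[
\Sigma_{x:A}(a=x)=\one,\qquad(\Nat\to A)=A\times(\Nat\to A).
\]
\end{theorem}

\begin{proof}
Univalence provides all of these. Conversely, by the result just quoted, it
suffices to show that $X=\one$ for contractible $X$. Note that \law{unit} and
\law{flip} give $A\times B=B\times A$.

Define $W$, $w$ and $\Omega$ as in Theorem~\ref{thm:streams}. Applying
$\lambda y.(w=y)$ to the contraction of $W$ gives $\Omega=(w=x)$ for every $x:W$.
By function extensionality,
$\Omega\times W=W\times\Omega=\Sigma_{x:W}(w=x)=\one$. Using \law{unit},
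\law{flip} and the equation for streams, we obtain
\[
X=X\times\one=X\times(\Omega\times W)=\Omega\times(X\times W)
=\Omega\times W=\one.\qedhere
\]
\end{proof}

One may ask whether the usual laws of function types could do the same work
without an infinite type. They cannot. By the \emph{function laws} we mean
currying, the distributivity of $\Pi$ over $\Sigma$, the equivalences
$\Pi_{a:A}\one\simeq\one$ and $(\one\to B)\simeq B$, and
$(f=g)\simeq\Pi_a(f\,a=g\,a)$.

\begin{proposition}
\label{prop:weights}
In the simplicial model~\cite{KL21}, there is a Tarski universe closed under
$\one$, $\Sigma$, $\Pi$ and identity types that is not univalent, although every
instance of a basic law or of a function law is the coercion along an equation in
it. This universe does not contain $\Nat$.
\end{proposition}

\begin{proof}
A space is \emph{$\pi$-finite} if it is truncated, has finitely many components,
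and has finite homotopy groups. These spaces are closed under the four type
formers~\cite{Ane21}. For a $\pi$-finite $A$ and a map $h:A\to\mathbb Q$ to the
discrete set of rationals, integrate against homotopy cardinality~\cite{BD01}:
\[
\int_Ah=\sum_{[a]\in\pi_0A}h(a)\prod_{n\geq1}\bigl(\#\pi_n(A,a)\bigr)^{(-1)^n}.
\]
This is linear in $h$ and invariant under equivalence. By the long exact sequence
of a fibration, $\int_{\Sigma_AB}h=\int_{a:A}\int_{b:B(a)}h(a,b)$.

The codes of our universe are pairs $(A,m)$ of a small $\pi$-finite space and a
\emph{weight} $m:A\to\mathbb Q$. Such a code decodes to $A$. Give $\one$ the
weight $0$, and define
\[
m_{\Sigma}(a,b)=m_A(a)+m_{B(a)}(b),\qquad
m_{\Pi}(f)=\int_{a:A}m_{B(a)}(f\,a),\qquad
m_{a=b}(q)=-m_A(a).
\]
By univalence of the ambient model, the equations between two codes are the
equivalences that preserve weights.

The laws \law{unit}, \law{assoc} and \law{swap} clearly preserve weights. So does
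\law{sing}, since $m(x)-m(a)=0$ when $a=x$. Currying preserves them by the formula
for $\int_{\Sigma_AB}$, the law $(\one\to B)\simeq B$ because $\int_{\one}$ is
evaluation, and the other function laws by linearity. But the codes $(\one,0)$
and $(\one,1)$ decode to the same type and are not equal.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Automatic transport.}
Tabareau, Tanter and Sozeau~\cite{TTS18,TTS21} show how equivalences propagate
through type formers, and implement this with a database of instances.
Trocq~\cite{CCM24} refines their translation so that univalence is used only
where needed, and Angiuli et al.~\cite{ACMZ21} automate the structure identity
principle in Cubical Agda. These works establish that the inferred transports are
correct. We address the complementary question of which equivalences can be
inferred, on the first-order fragment and for arbitrary finite databases of
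first-order laws.

\paragraph{Type isomorphisms.}
For simple types with products and functions, isomorphism has a finite complete
axiomatization~\cite{Sol83,BDL92}. Fiore, Di Cosmo and Balat~\cite{FDB06} show
that this fails with sums, using counterexamples to Tarski's high school algebra
problem; see also Ilik~\cite{Ili14}. Theorem~B is a result of the same kind for a
language with neither functions nor sums. Here the obstruction is topological,
and Theorem~A describes it exactly.

\paragraph{Contracting singletons.}
Rearranging $\Sigma$-types and contracting singletons is a standard
technique~\cite{HoTT13,Rij22}. Kraus~\cite{Kra15} makes systematic use of it,
adding and removing contractible pairs of fields, and relates it to horn filling.
Lemma~\ref{lem:derived}(3) is a version for derivations of the fundamental
theorem of identity types~\cite{Rij22}. We are not aware of an earlier
characterization of what the technique can prove, or of an earlier connection
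between it and Whitehead torsion.

\paragraph{Decomposing univalence.}
The reduction of an equivalence to the contractibility of its fibers in
Lemma~\ref{lem:derived}(5) is due to Orton and Pitts~\cite{OP18}, and
Theorem~\ref{thm:ua} rests on their decomposition. Cavallo and
H\"ofer~\cite{CH26} split univalence along a different line, into function
extensionality and a categorical form of univalence, and show that the latter
does not imply the former. The idea of refuting univalence by decorating codes
with extra data, used in Proposition~\ref{prop:weights}, appears in the work of
Boulier, P\'edrot and Tabareau~\cite{BPT17}.

\paragraph{Simple homotopy theory and semantics.}
The topology we use is classical~\cite{Whi50,Coh73}, including the description of
the Whitehead group by complexes up to expansion and collapse, which
Theorem~\ref{thm:group} transfers to types. The link between first-order type
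theory and finite limits was developed by Kapulkin, Lumsdaine and
Szumi{\l}o~\cite{KL18,KS19}, and by Nguyen and Uemura~\cite{NU25}. It describes
contexts up to equivalence, and Proposition~\ref{prop:models} is a consequence of
it. Our addition is that the syntax of a context determines a \emph{simple}
homotopy type, and that the basic laws generate exactly the simple equivalences.

\section{Conclusion}
\label{sec:conclu}

In first-order type theory, rearranging records and contracting singletons is
simple homotopy theory. An equivalence can be obtained in this way exactly when
its Whitehead torsion vanishes, and no finite stock of first-order laws accounts
for the others. With natural numbers and function extensionality, one law on
streams absorbs the obstruction, and the same argument reduces univalence to
unconditional equations.

One case lies between these results. Proposition~\ref{prop:weights} shows that
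the basic laws and the function laws do not imply univalence. We do not know
whether a detour through function types, using only those laws, can relate the
two lens records.

\end{document}
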